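# Limits of Polygonal Paths in Bounding Cheeger's Constant for Markov Chains on Convex Bodies in $\mathbf R^n$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Straight paths give lower bounds on Cheeger's constant that are exponentially small in the dimension $n$. We determine what is gained by random paths with $m$ straight sides, each cut into at least two equal steps. For every reversible chain with a log-concave invariant density, the resulting bound is at most $10e^{-cn/m^4}$. A suitable chain on the cube attains this order in the exponent. For uniform distributions on convex bodies we also find, for each $m$, the exact exponential rate of the worst-case congestion, which is attained by the ball. The number of sides needed for bounded congestion is of order between $n^{1/4}$ and $n^{1/2}$, and both extremes occur.

## 1. Introduction

Paths between states are a standard means of bounding the convergence rate of a reversible Markov chain. For finite chains, see Jerrum and Sinclair (1989) and Diaconis and Stroock (1991). Sinclair (1992) allowed the paths to be random. Yuen (1997, 2000) carried the method to subsets of $\mathbf R^n$.

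On a convex set, Yuen (1997) joins each pair of points by a segment cut into equal steps. This is effective in low dimension. For the ball walk of radius $\delta=2/b$ on the unit ball, however, $b$ steps give only $k\ge\delta\,2^{-n-1}$, where $k$ is Cheeger's constant. The localization method of Lovász and Simonovits (1993) gives a bound polynomial in $\delta$ and $1/n$ when $\delta\le n^{-1/2}$. The loss arises because the midpoints of the segments crowd into a small part of the body.

We ask how often the paths must bend to avoid this loss. Let $\rho_m(S)$ be the least factor by which polygonal paths with $m$ sides overload the uniform distribution on a convex body $S$ (see Section 1.2). For $m\ge2$, put
$$\beta_m=\max_{0\le\alpha\le\pi}\frac{\sin\alpha}{\cos(\alpha/2m)}=\exp\Big(\frac{\pi^2}{32m^2}+O(m^{-4})\Big).$$
We prove the following, with $c,C$ denoting positive universal constants.

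(i) For any reversible chain with a log-concave invariant density, paths with $m$ sides, each cut into at least two equal steps, give no bound better than $k\ge10e^{-cn/m^4}$. For a suitable chain on the cube they give $k\ge cm^{-1}e^{-Cn/m^4}$.

(ii) Every convex body satisfies
$$c\,e^{cn/m^4}\le\rho_m(S)\le C\,e^{Cn/m^2}.$$
The order of the left exponent is attained by the cube, and that of the right exponent by the unit ball $B$. More precisely, for $m\ge2$,
$$\frac{\beta_m^n}{20\,m\,n^{3/2}}\le\rho_m(B)\le\sup_S\rho_m(S)\le\pi mn\,\beta_m^n .$$
Thus a single bend lowers the worst-case rate from $2^n$ to $(32/27)^{n/2}\approx1.089^n$, and no further.

(iii) For the ball walk, Gaussian Metropolis chain or hit-and-run chain with uniform invariant distribution on any convex body, the bound from $m$ sides is at most $e\,n(n+2)\cos^{n-1}(\pi/4m)$. For $m\ge2$ and the ball walk of radius $1/(mn)$ on $B$, the best bound is $\beta_m^{-n}$ up to factors polynomial in $m$ and $n$.

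These are results about the path method. They do not improve the bounds on $k$ itself that localization provides. Our constructions use random paths, and our obstructions apply to both random and deterministic paths.

The closest earlier work concerns $m=1$. The estimate $\rho_1(S)\le2^n$ is elementary, and is the Euclidean case of the computation behind the segment inequality of Cheeger and Colding (1996). Huang et al. (2022) expressed the Kövner–Besicovitch measure of symmetry through the maximal density of the midpoint of two independent uniform points. Their estimate gives $\rho_1(S)\ge e^{c\sqrt n}$. The result of Campos et al. (2022), combined with the slicing theorem of Klartag and Lehec (2024), gives $\rho_1(S)\ge e^{cn}$. Both arguments use the independence of the two ends of a side. For $m\ge2$ those ends may be coupled arbitrarily, and we know of no earlier estimates of the dependence on $m$.

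The exponents $1/4$ and $1/2$ also appear for particular classes of samplers on product targets: see Beskos et al. (2013) for hybrid Monte Carlo and Chevallier (2026) for piecewise deterministic processes. Statement (i) assumes neither a product structure nor a rule for generating the paths.

The rest of this section gives the definitions. Section 2 proves the general bounds, and Section 3 treats the ball and the cube.

### 1.1. Basic notations

Throughout, $n\ge2$ and $|A|$ is the volume of $A$. Constants in $O(\cdot)$ are universal. Let $P$ be a transition kernel that is reversible with respect to a probability measure $\mu$ on $\mathbf R^n$. Unless stated otherwise, $\mu$ is uniform on a convex body $S$ of diameter $D$. With $Q(dx,dy)=\mu(dx)P(x,dy)$, Cheeger's constant is
$$k=\inf_{0<\mu(A)<1}\frac{Q(A\times A^c)}{\mu(A)\mu(A^c)}.$$

A *path system* is a random finite sequence $\gamma=(\gamma_0,\dots,\gamma_b)$ whose endpoints $\gamma_0,\gamma_b$ are independent with law $\mu$. The length $b\ge1$ may be random. The *value* $\kappa(\gamma,P)$ is the largest $\kappa\ge0$ such that
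$$\kappa\,\mathbf E\sum_{i=1}^b\mathbf 1_\Gamma(\gamma_{i-1},\gamma_i)\le Q(\Gamma)\qquad\text{for all Borel }\Gamma\subset\mathbf R^n\times\mathbf R^n.\tag{1.1}$$
A path from $A$ to $A^c$ has a step in $A\times A^c$, so $k\ge\kappa(\gamma,P)$. This is the bound that the paths give.

For example, let $\mu$ have density $q$, and cut the segment from $\gamma_0$ to $\gamma_b$ into a fixed number $b$ of equal steps. Each step has density at most $\|q\|_\infty^2b^n$. If $Q$ has density at least $g(b)$ on pairs in $S$ at distance at most $D/b$, then
$$\kappa(\gamma,P)\ge\frac{g(b)}{\|q\|_\infty^2\,b^{n+1}}.$$
This is Theorem 2.1 of Yuen (1997). The bounds in Theorem 2.2 and Corollary 2.3 there are likewise lower bounds on a value.

A *side* is a sequence of equally spaced points on a segment, with at least two steps. A path system is *$m$-sided* if it is almost surely a concatenation of at most $m$ sides. The numbers of steps in the sides may be random and unequal.

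### 1.2. Load and congestion

The *load* $\Lambda(\gamma)\in[1,\infty]$ is the least $\Lambda$ such that
$$\mathbf E\sum_{i=0}^b\mathbf 1_A(\gamma_i)\le\Lambda\,\mu(A)\qquad\text{for all Borel }A.$$
It does not involve $P$. It is a version of the state congestion of Dyer et al. (2006).

Given random points $X_0,\dots,X_m$ of $S$, write $X_{j+s}=(1-s)X_j+sX_{j+1}$ for $0\le s\le1$. The *congestion* of this random polygon is the least $\rho$ such that the law of $X_t$ is at most $\rho\mu$ for every $t\in[0,m]$. Define $\rho_m(S)$ as the infimum of the congestion over polygons with $X_0,X_m$ independent and uniform. It is an affine invariant of $S$. Since $(1-s)X+sY$ has law at most $\max(s,1-s)^{-n}\mu$ for independent uniform $X,Y$, we have $\rho_m(S)\le2^n$.

**Proposition 1.1.** *(a) Every path system satisfies $\kappa(\gamma,P)\le2/\Lambda(\gamma)$.*

*(b) Let a polygon $X_0,\dots,X_m$ with independent uniform endpoints have congestion $\rho$. Cutting each side into $\ell\ge2$ equal steps gives an $m$-sided system of load at most $(m\ell+1)\rho$.*

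*(c) Let $\rho>\rho_m(S)$ and $\ell\ge2$. There are a reversible kernel $P(x,dy)=\alpha(x)\delta_x(dy)+p_x(y)dy$ with jumps of length at most $D/\ell$, and an $m$-sided system $\gamma$, such that $\kappa(\gamma,P)\ge1/(2m\ell\rho)$.*

**Proof.** For (a), add (1.1) for $\Gamma=A\times\mathbf R^n$ and $\Gamma=\mathbf R^n\times A$. Part (b) is immediate.

For (c), take a polygon of congestion $\rho'<\rho$. Replace each interior vertex $X_j$ by $(1-\varepsilon)X_j+\varepsilon Z_j$, with new independent uniform points $Z_j$. At each fixed time the new polygon has the form $(1-\varepsilon')X_{t'}+Z'$, where $t'$ and $\varepsilon'\le\varepsilon$ are deterministic and $Z'$ is independent of $X$. Its congestion is therefore at most $(1-\varepsilon)^{-n}\rho'$, which is at most $\rho$ for small $\varepsilon$. The two ends of each side now have a joint density.

Cut each side into $\ell$ steps. Let $N$ be the sum of the laws of the $m\ell$ steps, and let $N^*$ be its image under $(x,y)\mapsto(y,x)$. The measure $(N+N^*)/(2m\ell\rho)$ is symmetric and absolutely continuous, and its marginals are at most $\mu$. Adding the missing mass on the diagonal gives the required $Q$. ∎

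## 2. Bounds for Polygonal Paths

We first prove two obstructions, and then construct paths in an arbitrary convex body.

### 2.1. Arbitrary reversible chains

We look for a convex function that is nearly constant under $\mu$, although its gradient varies substantially. A path of small load must stay near one level of this function, and then the gradient can change only a little along each side.

We use two known results. Let $G$ be a standard Gaussian vector in $\mathbf R^n$.

(F1) If $Y$ has a log-concave density $e^{-V}$ on $\mathbf R^n$, then for $|\lambda|\le1/2$,
$$\mathbf E\,e^{\lambda(V(Y)-\mathbf EV(Y))}\le e^{n(-\lambda-\log(1-\lambda))}\le e^{n\lambda^2}.$$
This is Theorem 4.1 of Fradelizi, Madiman and Wang (2016).

(F2) There is a universal $t\in(0,1]$ with the following property. If $X$ is log-concave with mean zero and identity covariance, and is independent of $G$, then
$$\mathbf E\,\big|\mathbf E[X\mid X+t^{-1/2}G]\big|^2\le n/4.$$
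This follows from Lemma 2.1 of Guan (2024), which states that $A_s=\operatorname{Cov}(X\mid X+s^{-1/2}G)$ satisfies $\mathbf E\operatorname{tr}A_s^2\le Cn$ for all $s>0$. Indeed, the left side equals $\int_0^t\mathbf E\operatorname{tr}A_s^2\,ds$. See Klartag and Lehec (2024), equations (9), (10) and Lemma 2.3.

**Lemma 2.1.** *Let $X,X'$ be independent with the same log-concave density, of mean zero and identity covariance. With $t$ as in (F2), there is a convex function $\varphi$ on $\mathbf R^n$ with $t$-Lipschitz gradient such that*
$$\mathbf E\,e^{\lambda\varphi(X)}\le e^{n\lambda^2}\quad(|\lambda|\le1/2),\qquad\mathbf E|\nabla\varphi(X)-\nabla\varphi(X')|^2\ge t^2n/2.$$

**Proof.** The vector $Y=X+t^{-1/2}G$ has a smooth positive density $e^{-V}$. Convolution preserves log-concavity, so $V$ is convex. With $a(y)=\mathbf E[X\mid Y=y]$, differentiation gives
$$\nabla V(y)=t(y-a(y)),\qquad 0\le\nabla^2V(y)=tI-t^2\operatorname{Cov}(X\mid Y=y)\le tI.$$
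Set
$$\varphi(x)=\mathbf EV(x+t^{-1/2}G)-\mathbf EV(Y).$$
Then $\varphi$ is convex with $t$-Lipschitz gradient. Since $\varphi(X)=\mathbf E[V(Y)\mid X]-\mathbf EV(Y)$, the exponential bound follows from (F1) and Jensen's inequality.

Also, $\nabla\varphi(X)=t(X-\mathbf E[a(Y)\mid X])$ has mean zero. By (F2) and the triangle inequality, its $L^2$ norm is at least $t(\sqrt n-\sqrt n/2)$. This gives the second bound. ∎

**Theorem 2.2.** *Let $\mu$ have a log-concave density on $\mathbf R^n$. Every $m$-sided path system satisfies*
$$1+\frac{4\Lambda(\gamma)}m\ge e^{cn/m^4}.\tag{2.1}$$
*Consequently $\kappa(\gamma,P)\le10\,e^{-cn/m^4}$ for every reversible $P$, and $\rho_m(S)\ge\frac1{13}e^{cn/m^4}$ for every convex body $S$.*

**Proof.** Invertible affine maps preserve sides and loads. We may therefore assume that $\mu$ has mean zero and identity covariance. We may also assume $\Lambda=\Lambda(\gamma)<\infty$. Take $\varphi$ from Lemma 2.1.

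A convex function with $t$-Lipschitz gradient satisfies
$$\varphi(x)\ge\varphi(z)+\langle\nabla\varphi(z),x-z\rangle+\frac1{2t}|\nabla\varphi(x)-\nabla\varphi(z)|^2$$
(Nesterov (2004), Theorem 2.1.5). Apply this to $x$ and to $y$ with $z=(1-s)x+sy$, and average. Since $(1-s)|u|^2+s|v|^2\ge s(1-s)|u-v|^2$, we get
$$(1-s)\varphi(x)+s\varphi(y)-\varphi(z)\ge\frac{s(1-s)}{2t}|\nabla\varphi(x)-\nabla\varphi(y)|^2.\tag{2.2}$$

Let the $j$th side run from $x$ to $y$. It has at least two steps, so it contains a path point $z$ with $1/3\le s\le2/3$. Let $M_j$ be the maximum of $|\varphi|$ at $x,y,z$. If the path has fewer than $j$ sides, put $M_j=0$. By (2.2),
$$|\nabla\varphi(x)-\nabla\varphi(y)|^2\le18tM_j.$$
Summing the increments and using Cauchy–Schwarz gives
$$|\nabla\varphi(\gamma_0)-\nabla\varphi(\gamma_b)|^2\le18tm\sum_{j=1}^mM_j.$$
Put $\lambda=t/(72m^2)$. The endpoints are independent, so Lemma 2.1 yields
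$$\frac1m\sum_{j=1}^m\mathbf EM_j\ge\frac{tn}{36m^2}=2n\lambda.$$

Each index $i$ belongs to at most two sides, and $\int e^{\lambda|\varphi|}d\mu\le2e^{n\lambda^2}$. By Jensen's inequality,
$$e^{2n\lambda^2}\le\frac1m\sum_{j=1}^m\mathbf Ee^{\lambda M_j}\le1+\frac2m\,\mathbf E\sum_{i=0}^be^{\lambda|\varphi(\gamma_i)|}\le\Big(1+\frac{4\Lambda}m\Big)e^{n\lambda^2}.$$
This is (2.1), with $c=(t/72)^2$.

The left side of (2.1) is at most $5\Lambda$, so the bound on $\kappa$ follows from Proposition 1.1(a). For a polygon of congestion $\rho$, Proposition 1.1(b) with $\ell=2$ gives $\Lambda\le3m\rho$. The left side of (2.1) is then at most $13\rho$. ∎

**Remarks.** 1. Two steps per side are necessary. With $P(x,\cdot)=\mu$, paths consisting of one step have value $1$.

2. Corollary 2.3 of Yuen (1997) treats a non-convex set by mapping it bijectively to a convex one and pulling back straight paths. Bijections preserve load. So whenever the image of $\mu$ is log-concave, the resulting bound is at most $10e^{-cn}$. This includes every map of constant Jacobian when $\mu$ is uniform.

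### 2.2. Chains with uniform directions

Say that $P$ has *uniform directions* if the following holds for every $x$: on the event that the chain moves, the law of the line through $x$ and the next state is bounded by the uniform probability measure on lines through $x$. Hit-and-run has this property. So does every Metropolis chain with a spherically symmetric proposal, including all the examples of Yuen (1997). For these chains the exponent $n/m^4$ improves to $n/m^2$.

**Theorem 2.3.** *Let $\mu$ be uniform on a convex body, and let the reversible kernel $P$ have uniform directions. Every $m$-sided path system satisfies*
$$\kappa(\gamma,P)\le e\,n(n+2)\cos^{n-1}\frac{\pi}{4m}.$$

**Proof.** Translate and scale so that $S$ has centroid $0$ and $|S|=|B|$. Put
$$r=\cos\frac\pi{4m},\qquad L=2\sin\frac\pi{4m}\le\sqrt2.$$
Let $\mathcal L_1$ be the set of lines at distance at most $r$ from $0$. Let $\mathcal L_2$ be the set of lines meeting $S$ in a chord of length at least $L$. Let $\nu$ be the law of the line $X+\mathbf Ru$, where $X\sim\mu$ and $u$ is an independent uniform unit vector. We show that both sets have small $\nu$-measure.

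The sine of the angle between $u$ and a fixed vector has density proportional to $y^{n-2}(1-y^2)^{-1/2}$ on $[0,1]$. The substitution $y=\tau y'$ shows that this sine is at most $\tau$ with probability at most $\tau^{n-1}$. Hence
$$\nu(\mathcal L_1)\le\frac{r^{n-1}}{|B|}\int_S|x|^{1-n}dx\le\frac{r^{n-1}}{|B|}\int_B|x|^{1-n}dx=nr^{n-1}.$$

Next, let $W=|W|u$ be uniform in $LB$ and independent of $X$. Given the line and $W$, the point $X$ is uniform on the chord. Therefore
$$\mathbf P(X+W\in S)\ge\nu(\mathcal L_2)\,\mathbf E\Big(1-\frac{|W|}L\Big)=\frac{\nu(\mathcal L_2)}{n+1}.$$
By Riesz's rearrangement inequality (Lieb and Loss (2001), Theorem 3.7), the integral $\iint\mathbf 1_S(x)\mathbf 1_{LB}(y-x)\mathbf 1_S(y)\,dx\,dy$ does not decrease when $S$ is replaced by $B$. Moreover, $B\cap(B+w)$ lies in a ball of radius $(1-|w|^2/4)^{1/2}$. Thus
$$\mathbf P(X+W\in S)\le\frac n{L^n}\int_0^Ly^{n-1}(1-y^2/4)^{n/2}dy\le nr^{n-1},$$
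because $y(1-y^2/4)^{1/2}$ increases on $[0,\sqrt2]$.

Let $\Gamma$ be the set of pairs of distinct points that span a line of $\mathcal L_1\cup\mathcal L_2$. Since $P$ has uniform directions,
$$Q(\Gamma)\le\nu(\mathcal L_1)+\nu(\mathcal L_2)\le n(n+2)r^{n-1}.$$

A side on any other line subtends at $0$ an angle less than $2\arctan(L/2r)=\pi/(2m)$. So a path with $\gamma_0\ne0$ and no step in $\Gamma$ has $\langle\gamma_0,\gamma_b\rangle>0$. By Grünbaum (1960), every closed half-space containing the centroid has $\mu$-measure at least $1/e$. Hence $\gamma$ has a step in $\Gamma$ with probability at least $1/e$, and (1.1) gives the result. ∎

### 2.3. Paths in a general convex body

We construct polygons in a model space and move only their vertices to $S$. We need the following facts from Brenier (1991) and McCann (1997, Section 4). Here $\nabla^2\psi$ is the Hessian of a convex function, which exists almost everywhere.

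(T1) For probability densities $f_0,f_1$ on a Euclidean space, there is a convex $\psi$ whose gradient pushes $f_0$ to $f_1$. This *Brenier map* satisfies $f_0=f_1(\nabla\psi)\det\nabla^2\psi$ almost everywhere on $\{f_0>0\}$.

(T2) If $\psi$ is convex on an open convex set and $A$ is Borel, then $\int_{\{\nabla\psi\in A\}}\det\nabla^2\psi\le|A|$.

As in McCann's work on displacement convexity, we combine these with the inequality
$$\det((1-s)M_0+sM_1)\ge(\det M_0)^{1-s}(\det M_1)^s\tag{2.3}$$
for positive semidefinite matrices.

Write $h(\alpha)=\sin\alpha/\cos(\alpha/2m)$, so that $\beta_m=\max h\ge1$. The expansion of $\beta_m$ in Section 1 follows from $\log h(\alpha)=\log\sin\alpha+\alpha^2/(8m^2)+O(m^{-4})$ and $\log\sin\alpha\le-(\alpha-\pi/2)^2/2$.

**Theorem 2.4.** *For every convex body $S\subset\mathbf R^n$ and every $m\ge2$,*
$$\rho_m(S)\le\pi mn\,\beta_m^n.$$

**Proof.** Take independent uniform points $\zeta_0,\zeta_m$ on the unit sphere of $\mathbf R^{n+2}$. Let $\zeta_1,\dots,\zeta_{m-1}$ divide the shorter arc between them into $m$ equal parts.

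The angle $\alpha$ between $\zeta_0$ and $\zeta_m$ has density proportional to $\sin^n\alpha$. The pair $(\zeta_j,\zeta_{j+1})$ has a rotation-invariant law, and its angle is $\theta=\alpha/m$. Its density with respect to the product of the uniform measures is therefore $F(|\zeta_j-\zeta_{j+1}|)$, where
$$F\Big(2\sin\frac\theta2\Big)=m\Big(\frac{\sin m\theta}{\sin\theta}\Big)^n\quad\text{for }0<\theta\le\frac\pi m,\tag{2.4}$$
and $F$ vanishes at larger distances. The function $F$ is nonincreasing, because $x\cot x$ decreases on $(0,\pi)$.

Let $U_j$ consist of the first $n$ coordinates of $\zeta_j$. It is uniform on $B$. Projection decreases distances, so
$$(U_j,U_{j+1})\text{ has density at most }|B|^{-2}F(|u-v|)\text{ on }B\times B.\tag{2.5}$$

Scale so that $|S|=|B|$. Let $T=\nabla\psi$ be the Brenier map from the uniform distribution on $B$ to $\mu$, so that $\det\nabla^2\psi=1$ almost everywhere on $B$. Put $X_j=T(U_j)$ for $j=0,\dots,m$. Then $X_0$ and $X_m$ are independent and uniform.

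Fix $s\in[0,1]$ and $w\in\mathbf R^n$. On the interior of $B\cap(B-w)$, the map
$$u\mapsto(1-s)T(u)+sT(u+w)$$
is the gradient of a convex function. Its Jacobian is at least $1$ almost everywhere, by (2.3). By (T2), the preimage of a Borel set $A\subset S$ has volume at most $|A|$. Integrating (2.5) first in $u$, with $w=v-u$ fixed, gives
$$\mathbf P(X_{j+s}\in A)\le\frac{|A|}{|B|^2}\int F(|w|)\,dw=\mu(A)\,n\int_0^2y^nF(y)\frac{dy}y.$$

Substitute $y=2\sin(\alpha/2m)$. Then $y^nF(y)=m\,h(\alpha)^n$ and $dy/y\le d\alpha/\alpha$. Also $h(\alpha)\le\sin\alpha/\cos(\alpha/2)\le\alpha$. Hence the congestion is at most
$$mn\int_0^\pi h(\alpha)^n\frac{d\alpha}\alpha\le\pi mn\,\beta_m^{n-1}.\qquad∎$$

To obtain bounded congestion we must remove the factor $mn$. The next lemma allows us to discard atypical paths at the cost of two more sides.

**Lemma 2.5.** *Let $Y_0,\dots,Y_r$ be a random polygon in $S$ of congestion at most $\rho$. If the law of $(Y_0,Y_r)$ is at most $\rho\,\mu\times\mu$, then $\rho_{r+2}(S)\le\rho$.*

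**Proof.** Let $T=\nabla\psi$ be the Brenier map in $\mathbf R^{2n}$ from $\mu\times\mu$ to the law of $(Y_0,Y_r)$. By (T1), $\det\nabla^2\psi\ge1/\rho$ almost everywhere on $S\times S$.

Draw $(X,X')$ from $\mu\times\mu$. Then draw the polygon $Y$ from its conditional law given $(Y_0,Y_r)=T(X,X')$. This leaves the law of $Y$ unchanged.

By (2.3), the map $(1-s)\,\mathrm{id}+sT$ has Jacobian at least $\rho^{-s}\ge1/\rho$. By (T2), the law of $(1-s)(X,X')+s(Y_0,Y_r)$ is at most $\rho\,\mu\times\mu$. Its two marginals are thus at most $\rho\mu$. So the polygon $X,Y_0,\dots,Y_r,X'$ has congestion at most $\rho$. ∎

The next proof uses the Gaussian rotation of Maurey and Pisier (see Pisier (1986)). The device of transporting Gaussian vectors and conditioning on an orthogonal combination of them appears in Rioul's (2017) proof of the entropy power inequality.

**Theorem 2.6.** *For every convex body $S\subset\mathbf R^n$ and every $m\ge1$, we have $\rho_m(S)\le2e^{Cn/m^2}$.*

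**Proof.** For $m\le3$, use $\rho_m(S)\le2^n$. For $m\ge4$, put $r=m-2$ and $\theta=\pi/(2r)\le\pi/m$. Scale so that $|S|=1$. Let $T=\nabla\psi$ be the Brenier map from the standard Gaussian density $g_n$ to $\mu$, so that $\det\nabla^2\psi=g_n$ almost everywhere. With $G,G'$ independent standard Gaussian vectors, set
$$G_\tau=G\cos\tau+G'\sin\tau,\qquad Y_j=T(G_{j\theta})\quad(j=0,\dots,r).$$
The endpoints $Y_0,Y_r$ are independent and uniform.

Fix $j<r$ and $s\in[0,1]$. The vectors $U=G_{(j+s)\theta}$ and $V=G_{(j+s)\theta+\pi/2}$ are independent standard Gaussian vectors. With $\xi_0=-s\theta$ and $\xi_1=(1-s)\theta$,
$$Y_{j+s}=(1-s)\,T(U\cos\xi_0+V\sin\xi_0)+s\,T(U\cos\xi_1+V\sin\xi_1).$$
Both cosines are positive. So for fixed $V=v$, this is the gradient of a convex function of $U=u$. Denote its Jacobian in $u$ by $J(u,v)$. For $a=0,1$, define polynomials in two real variables by
$$\begin{aligned}H_a(x,y)&=\log\cos\xi_a+\tfrac12x^2-\tfrac12(x\cos\xi_a+y\sin\xi_a)^2\\&=\log\cos\xi_a-xy\sin\xi_a\cos\xi_a+\tfrac12(x^2-y^2)\sin^2\xi_a.\end{aligned}$$
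The map $u\mapsto T(u\cos\xi_a+v\sin\xi_a)$ has Jacobian $g_n(u)\exp\sum_iH_a(u_i,v_i)$. By (2.3), almost everywhere,
$$J(u,v)\ge g_n(u)\exp\sum_{i=1}^nR(u_i,v_i),\tag{2.6}$$
where $R=(1-s)H_0+sH_1$. Since $(1-s)\xi_0+s\xi_1=0$, all coefficients of $R$ are $O(\theta^2)$. Its mean under the standard Gaussian law on $\mathbf R^2$ is
$$\mathbf ER=(1-s)\log\cos\xi_0+s\log\cos\xi_1=-\tfrac12s(1-s)\theta^2+O(\theta^4).\tag{2.7}$$

We state the last step in a form that we shall use again for the cube.

*Claim. Let $\eta\ge0$. Suppose that for all $j,s$, inequality (2.6) holds with some polynomial $R$ of degree at most $8$, with coefficients $O(\theta^2)$ and $\mathbf ER\ge-\eta$. Then*
$$\rho_m(S)\le2\exp(n\eta+C\theta^2\sqrt n).\tag{2.8}$$

To prove the claim, write $(G^i,G'^i)$ for the $i$th coordinates of $G$ and $G'$. Let $\Omega$ be the event that, for every monomial $p$ of degree at most $8$, the sum $\sum_ip(G^i,G'^i)$ is within $C_1\sqrt n$ of its mean. By Chebyshev's inequality, $\mathbf P(\Omega)\ge1/2$ for a universal $C_1$.

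Each pair $(U_i,V_i)$ is obtained from $(G^i,G'^i)$ by the same rotation. Composing $R$ with this rotation preserves its mean and leaves its coefficients $O(\theta^2)$. So on $\Omega$, simultaneously for all $j$ and $s$,
$$\sum_iR(U_i,V_i)\ge-K,\qquad K=n\eta+C\theta^2\sqrt n.$$
By (2.6) and (T2), for Borel $A\subset S$,
$$\mathbf P(\Omega,\ Y_{j+s}\in A)\le e^K\int g_n(v)\int_{\{u:\,Y_{j+s}\in A\}}J(u,v)\,du\,dv\le e^K\mu(A).$$
Conditioned on $\Omega$, the polygon has congestion at most $2e^K$, and its endpoints have law at most $2\,\mu\times\mu$. Lemma 2.5 gives (2.8).

By (2.7) we may take $\eta=C\theta^2$, which proves the theorem. ∎

## 3. Examples

The first example shows that Theorems 2.4 and 2.6 are sharp. The second does the same for the leading term of the exponent in Theorem 2.3, and the third for the order of the exponent in Theorem 2.2.

**Example 3.1. The ball.** *Let $S=B$.*

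*(a) Let $m\ge2$. Every $m$-sided system with steps of length at most $n^{-1/2}$ has load at least $\beta_m^n/(5n)$. Consequently, $\kappa(\gamma,P)\le10n\beta_m^{-n}$ for every $m$-sided $\gamma$ and every reversible $P$ with jumps of length at most $n^{-1/2}$. Also, $\rho_m(B)\ge\beta_m^n/(20mn^{3/2})$.*

*(b) For every $m\ge1$, we have $\rho_m(B)\ge\exp(n/(8m^2)-1)$.*

**Proof.** (a) Since $h$ increases on $[0,\pi/2]$, it attains its maximum at some $\alpha\in[\pi/2,\pi)$. Put $d=\cos(\alpha/2m)$, so that $d^2\ge1/2$. The angle between $\gamma_0$ and $\gamma_b$ has density proportional to $\sin^{n-2}x$. It is at least $\alpha$ with probability at least
$$\frac1\pi\int_\alpha^\pi\sin^{n-2}x\,|\cos x|\,dx\ge\frac{\sin^n\alpha}{\pi n}.$$

Consider the segment carrying a side, and let $p$ be its point nearest to $0$. Each endpoint $x$ satisfies $\langle x,p\rangle\ge|p|^2$ and $|x|\le1$. If $|p|>d$, the side therefore subtends an angle less than $2\arccos d=\alpha/m$. So a path whose endpoints make an angle at least $\alpha$ has a side with $|p|\le d$.

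Either $p$ is an endpoint of that side, or $p$ is orthogonal to it. In both cases some path point satisfies
$$|\gamma_i|^2\le d^2+\frac1{4n}\le d^2\Big(1+\frac1{2n}\Big).$$
Such points form a set of $\mu$-measure at most $e^{1/4}d^n$. Hence
$$\Lambda(\gamma)\ge\frac{\sin^n\alpha}{\pi e^{1/4}n\,d^n}\ge\frac{\beta_m^n}{5n}.$$

If $P$ has jumps of length at most $n^{-1/2}$ and $\kappa(\gamma,P)>0$, then almost surely so do the steps of $\gamma$. Proposition 1.1(a) gives the bound on $\kappa$. The bound on $\rho_m(B)$ follows from Proposition 1.1(b) with $\ell=\lceil2\sqrt n\rceil$, since $m\ell+1\le4m\sqrt n$.

(b) Consider a polygon of congestion $\rho$. Among laws at most $\rho\mu$, the second moment is least for the uniform law on $\rho^{-1/n}B$. Therefore
$$\mathbf E|X_{j+1}-X_j|^2\le4-4\,\mathbf E|X_{j+1/2}|^2\le4\Big(1-\rho^{-2/n}\frac n{n+2}\Big)\le\frac{8(1+\log\rho)}n.$$
On the other hand, $\mathbf E|X_m-X_0|^2=2n/(n+2)\ge1$. The triangle inequality in $L^2$ gives $1\le8m^2(1+\log\rho)/n$. ∎

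For $m=2$, the substitution $y=\sin(\alpha/4)$ gives $h=4y(1-2y^2)$. Its maximum is at $y^2=1/6$, so $\beta_2=\sqrt{32/27}$.

**Example 3.2. The ball walk on the ball.** This is the $n$-dimensional version of Example 3.2(a) of Yuen (1997). The chain proposes a uniform point within distance $\delta$, and moves there if the point lies in $B$.

*If $m\ge2$ and $\delta\le1/(mn)$, then*
$$\frac{c\,\delta}{mn}\,\beta_m^{-n}\le\sup_{\gamma\ m\text{-sided}}\kappa(\gamma,P)\le10n\,\beta_m^{-n}.$$

**Proof.** The upper bound is Example 3.1(a). For the lower bound, use the polygon $U_0,\dots,U_m$ from the proof of Theorem 2.4. Independently choose $\delta'$ uniform in $[(1-1/n)\delta,\delta]$. Cut a side with displacement $w$ into $\ell=\lfloor|w|/\delta'\rfloor+2$ equal steps. All steps then have length less than $\delta$.

Let $p(\ell,w)$ be the probability that a side with displacement $w$ receives $\ell$ steps. For $\ell\ge3$, this event requires
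$$\frac{|w|}{\ell-1}<\delta'\le\frac{|w|}{\ell-2}.$$
If it is possible at all, this interval has length at most $\delta/(\ell-2)$. Hence $p(\ell,w)\le3n/\ell$, and this also holds for $\ell=2$.

The linear map from the ends of a side to any one of its $\ell$ steps has determinant $\ell^{-n}$. The measure $Q$ has density $|B|^{-2}\delta^{-n}$ on pairs $x,y\in B$ with $0<|x-y|<\delta$. By (2.5), the expected step-counting measure in (1.1) has density with respect to $Q$ at most
$$m\sum_{\ell\ge2}\ell\,p(\ell,w_\ell)\,(\ell\delta)^nF(|w_\ell|),\qquad w_\ell=\ell(y-x).\tag{3.1}$$

In a nonzero term, $|w_\ell|=2\sin(\theta/2)$ for some $\theta\le\pi/m$. Thus
$$\ell\le\frac{2\pi}{m\delta}+2\le\frac8{m\delta},\qquad\ell\delta\le\frac{|w_\ell|+2\delta}{1-1/n}.$$
Using (2.4), $\sin m\theta\le m\sin\theta$ and $(1-1/n)^{-n}\le4$, we obtain
$$(\ell\delta)^nF(|w_\ell|)\le4m\big(h(m\theta)+2m\delta\big)^n\le4e^2m\,\beta_m^n.$$
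So (3.1) is at most $96e^2mn\beta_m^n/\delta$. ∎

Both $\log\beta_m$ and $-\log\cos(\pi/4m)$ equal $\pi^2/(32m^2)+O(m^{-4})$. The constant $\pi^2/32$ in the exponent of Theorem 2.3 is therefore best possible.

**Example 3.3. The cube.** *For every $m\ge1$,*
$$\rho_m([0,1]^n)\le Ce^{Cn/m^4}.$$
*Consequently, there are a reversible chain on the cube, of the form in Proposition 1.1(c), and an $m$-sided system with $\kappa(\gamma,P)\ge cm^{-1}e^{-Cn/m^4}$.*

**Proof.** For $m\le3$, use the bound $2^n$. For $m\ge4$, follow the proof of Theorem 2.6. The map $T$ now applies the normal distribution function to each coordinate. Its derivative is diagonal, so we have the exact formula
$$J(u,v)=g_n(u)\prod_{i=1}^n\big((1-s)e^{H_0(u_i,v_i)}+se^{H_1(u_i,v_i)}\big).$$
We show that the gain over (2.3) cancels the leading term of (2.7).

The fourth derivative of $z\mapsto\log(1-s+se^z)$ has the form $p(1-p)(1-6p(1-p))$ with $p\in[0,1]$, so its absolute value is at most $1$. Put $\Delta=H_1-H_0$. Taylor's theorem gives $\log((1-s)e^{H_0}+se^{H_1})\ge R^*$, where
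$$R^*=(1-s)H_0+sH_1+\tfrac12s(1-s)\Delta^2+\tfrac16s(1-s)(1-2s)\Delta^3-\Delta^4.$$
Thus (2.6) holds with $R^*$ in place of $R$. The polynomial $\Delta$ is quadratic with coefficients $O(\theta)$. So $R^*$ has degree at most $8$ and coefficients $O(\theta^2)$.

Under the Gaussian law,
$$\Delta=c_0+\tfrac12(N_0-N_1)(N_0+N_1),$$
where $c_0=\log(\cos\xi_1/\cos\xi_0)=O(\theta^2)$ and $N_0,N_1$ are standard normal variables with correlation $\cos\theta$. The two factors are independent. The second term is therefore symmetric, with variance $\sin^2\theta$ and fourth moment $9\sin^4\theta$. Hence
$$\mathbf E\Delta^2=\theta^2+O(\theta^4),\qquad\mathbf E\Delta^3=c_0^3+3c_0\sin^2\theta=O(\theta^4),\qquad\mathbf E\Delta^4=O(\theta^4).$$
Together with (2.7), this gives $\mathbf ER^*=O(\theta^4)$.

Apply (2.8) with $\eta=C\theta^4$, and use $\theta^2\sqrt n\le1+n\theta^4$ and $\theta\le\pi/m$. This proves the first assertion. The second is Proposition 1.1(c) with $\ell=2$. ∎

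**Remarks.** 1. Fix a sufficiently large universal constant $C_0$, and let $m(S)$ be the least $m$ with $\rho_m(S)\le C_0$. Theorems 2.2 and 2.6 give
$$cn^{1/4}\le m(S)\le Cn^{1/2}$$
for every convex body. By Examples 3.3 and 3.1(b), the cube attains the lower order and the ball the upper one.

2. For $m\le n^{1/4}$, inequality (2.1) and Proposition 1.1(a) give $\kappa(\gamma,P)\le Cm^{-1}e^{-cn/m^4}$. In this range the factor $m^{-1}$ in Example 3.3 cannot be removed either.
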